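\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\Ba{{\bf a}}
\def\Bb{{\bf b}}
\def\Bc{{\bf c}}
\def\Bt{{\bf t}}
\def\Bx{{\bf x}}
\def\By{{\bf y}}
\def\Bz{{\bf z}}
\def\Bzero{{\bf 0}}
\def\cB{{\cal B}}
\def\cD{{\cal D}}
\def\cF{{\cal F}}
\def\p{{+}}
\def\m{{-}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A greedy proof of the degree-$2$ Markov basis theorem for
$2^{p-1}$ fractional factorial designs of resolution $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional tests for count data from a designed experiment can be carried
out by a Markov chain Monte Carlo method once a Markov basis is known. Aoki
showed that the main effect model of a $2^{p-1}$ fractional factorial design
of resolution $p$ has a minimal Markov basis of square-free degree-$2$ moves.
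An equivalent statement had been proved in phylogenetics by Sturmfels and
Sullivant, who analyze a minimal pair of mutually inaccessible tables. In the
present paper, we give a direct proof that uses one table and one inequality.
We show that any observation can be moved to a run nearest to the sample mean,
and then we remove it. The proof also leads every table to a normal form,
which is computed greedily from the sufficient statistic.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Markov bases were introduced by Diaconis and Sturmfels (\cite{DS}) as a tool
for sampling discrete data with a fixed sufficient statistic. The book
\cite{AHT} surveys the subject. Aoki and Takemura (\cite{AT}) applied this
tool to fractional factorial designs, and Aoki (\cite{Aoki}) showed that
square-free degree-$2$ moves suffice for the main effect model of a $2^{p-1}$
design of resolution $p$. The proof in \cite{Aoki} is an induction on $p$,
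with an analysis of sign patterns for $p=4$ and further cases for vanishing
marginals and for the parity of $p$.

The same problem has been studied under two other names. First, its toric
ideal is the cut ideal of a cycle, so the theorem follows from the result of
Engstr\"om (\cite{Engstrom}) on graphs without a $K_4$ minor. See \cite{AHO}
for the correspondence between designs and cut ideals. Ohsugi (\cite{Ohsugi})
recently found a quadratic Gr\"obner basis of this ideal, by an argument that
takes generation in degree $2$ as an input. Second, it is the ideal of the
binary group-based model on a claw tree, which Sturmfels and Sullivant
(\cite[Theorem 26]{SS}) proved to be generated in degree $2$.

The proof in \cite{SS} is already short. It is the simplest earlier proof
known to us, and the closest to ours. It starts from two mutually inaccessible
tables, chosen to minimize first the sample size and then the disagreement
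between a row of one table and a row of the other. After normalizing these
rows by a symmetry, it tries to exchange a pair of entries in the one table,
and then in the other. If both attempts fail, the two tables give
contradictory bounds for the total of two columns. Three ideas used below come
from that proof: exchanging two entries, counting in two columns, and
canceling a common row.

Our contribution is to choose the common row in advance, from the sufficient
statistic alone, as a run nearest to the sample mean. For this target the
required exchange always exists. The second table, the alternative between two
exchanges, and the comparison of two bounds are therefore no longer needed,
and no normalization is made. The proof relies on no earlier result.

The paper is arranged as follows. Section \ref{sec:mcmc} describes the model.
Section \ref{sec:main} contains the proof, followed by the description of the
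minimal Markov bases and an example. Section \ref{sec:discussion} gives two
by-products of the argument.

\section{Conditional tests for two-level half fractions}
\label{sec:mcmc}
The runs of a $2^{p-1}$ fractional factorial design of resolution $p$ form the
set
\[
\cD=\{\Ba=(a_1,\ldots,a_p)'\in\{-1,+1\}^p \mid a_1a_2\cdots a_p=\epsilon\},
\]
where the sign $\epsilon$ is fixed and $'$ is the transpose. Any two runs
differ in an even number of factors. The data are a frequency vector
$\Bx=\{x(\Ba)\}_{\Ba\in\cD}$ with entries in $\mathbb{N}=\{0,1,2,\ldots\}$.
In the {\it main effect model}, these counts are independent Poisson variables
whose means satisfy
\[
\log\mu(\Ba)=\beta_0+\beta_1a_1+\cdots+\beta_pa_p .
\]
Thus the model matrix $M$ has the rows $(1,\Ba')$, $\Ba\in\cD$, and the
sufficient statistic $M'\Bx$ consists of
\[
n=\sum_{\Ba\in\cD}x(\Ba),\qquad \Bt=\sum_{\Ba\in\cD}x(\Ba)\,\Ba .
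\]
The set $\cF(n,\Bt)$ of all frequency vectors with given $n$ and $\Bt$ is
called a {\it fiber} of degree $n$. It is the sample space of the conditional
test. To run the Metropolis--Hastings procedure on it, we need a set of steps
that connects it (\cite{DS}).

\section{Minimal Markov basis for the half fraction of resolution $p$}
\label{sec:main}

\subsection{Markov basis}
A {\it move} is a vector $\Bz\in\mathbb{Z}^{\cD}$ with $M'\Bz=\Bzero$. Given a
finite set $\cB$ of moves, join two elements $\Bx,\By$ of a fiber by an edge
if $\Bx-\By$ or $\By-\Bx$ belongs to $\cB$. If every nonempty fiber becomes
connected, then $\cB$ is a {\it Markov basis}. It is {\it minimal} if it
contains no smaller Markov basis.

Write $[\Ba]$ for the frequency vector of a single observation at the run
$\Ba$. A {\it square-free degree-$2$ move} is a move of the form
$[\Ba]+[\Bb]-[\tilde\Ba]-[\tilde\Bb]$ with four distinct runs.

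\subsection{Main result}
The statement to be proved is Theorem 1 of \cite{Aoki}.

\begin{theorem}
\label{thm:main}
The main effect model of a $2^{p-1}$ fractional factorial design of resolution
$p$ has a minimal Markov basis that consists of square-free degree-$2$ moves.
\end{theorem}

We say that $\Bx$ {\it contains} $\Ba$ if $x(\Ba)>0$. For $i\neq j$, let
$\Ba^{ij}\in\cD$ be the run obtained from $\Ba$ by reversing the signs of
$a_i$ and $a_j$. If $\Bx$ contains runs $\Ba$ and $\Bb$ that differ in both of
the factors $i$ and $j$, the step
\[
\Bx\ \longrightarrow\ \Bx-[\Ba]-[\Bb]+[\Ba^{ij}]+[\Bb^{ij}]
\]
is called an {\it exchange}. It creates no negative entry.

\begin{lemma}
\label{lem:exchange}
An exchange adds to $\Bx$ either $\Bzero$ or a square-free degree-$2$ move.
\end{lemma}

\begin{proof}
We have $\Ba+\Bb=\Ba^{ij}+\Bb^{ij}$. Hence the added vector is a move, and the
pairs $\{\Ba,\Bb\}$ and $\{\Ba^{ij},\Bb^{ij}\}$ are equal or disjoint. Each
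pair consists of two distinct runs.
\end{proof}

Every Markov basis contains a minimal one. It is therefore enough to show that
exchanges connect every fiber.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use induction on $n$, the case $n=0$ being trivial. Let $n\geq1$, and fix a
run $\Bc\in\cD$ that maximizes $\Bt'\Bc$.

Take $\Bx\in\cF(n,\Bt)$ and a run $\Ba$ contained in $\Bx$. If $\Ba\neq\Bc$,
then $\Ba$ differs from $\Bc$ in at least two factors, say $i$ and $j$. By the
choice of $\Bc$,
\begin{equation}
\label{eq:key}
\sum_{\Bb\in\cD}x(\Bb)\,(b_ic_i+b_jc_j)
= t_ic_i+t_jc_j
= \tfrac12\,(\Bt'\Bc-\Bt'\Bc^{ij})\ \geq\ 0 .
\end{equation}
The term for $\Ba$ is negative, so some other term is positive. That is, $\Bx$
contains a run $\Bb$ with $b_i=c_i$ and $b_j=c_j$. The exchange of $\Ba$ and
$\Bb$ in these factors replaces $\Ba$ by $\Ba^{ij}$, which agrees with $\Bc$
in two more factors. Repeating this step, we connect $\Bx$ to an element of
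the fiber that contains $\Bc$.

The elements that contain $\Bc$ form the set $[\Bc]+\cF(n-1,\Bt-\Bc)$, which
is connected by the induction hypothesis. Hence $\cF(n,\Bt)$ is connected.
\end{proof}

Since all runs have the same Euclidean length, maximizing $\Bt'\Bc$ amounts to
choosing a run nearest to the sample mean $\Bt/n$.

\subsection{Structure of the minimal Markov bases}
For completeness, we recover the explicit description given in Section 3.3 of
\cite{Aoki}. The spanning tree argument is standard (see Chapter 5 of
\cite{AHT}). As in \cite{Aoki}, a fiber of degree $2$ with at least two
elements is called {\it essential}.

\begin{corollary}
\label{cor:trees}
Choose a tree on the elements of each essential fiber, and take one move
$\Bx-\By$ for each edge $\{\Bx,\By\}$. The sets obtained in this way are
exactly the minimal Markov bases, and they consist of square-free degree-$2$
moves.
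\end{corollary}

\begin{proof}
Distinct elements of $\cF(2,\Bt)$ share no run, because one run $\Ba$
determines the other run $\Bt-\Ba$. Also, $2[\Ba]$ is alone in its fiber. Thus
the difference of two distinct elements of an essential fiber is a square-free
degree-$2$ move, and these elements are its positive and negative parts. In
particular, a move gives at most one edge in all the essential fibers
together.

A Markov basis connects the essential fibers, so it contains a set of the
stated form, and no proper subset of such a set is a Markov basis. Conversely,
such a set is a Markov basis. Indeed, exchanges connect every fiber, and an
exchange can be carried out along a path in one of the trees while the other
$n-2$ observations stay fixed.
\end{proof}

\begin{proposition}
Every minimal Markov basis has
\[
\sum_{r=2}^{\lfloor p/2\rfloor}\binom{p}{2r}\,2^{p-2r}\,(4^{r-1}-1)
\]
elements.
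\end{proposition}

\begin{proof}
The sum $\Bt$ of two distinct runs has $2r$ zero entries for some $r\geq1$,
and its other entries are $\pm2$. There are $\binom{p}{2r}2^{p-2r}$ vectors of
this form. For each of them, the runs $\Ba$ with $\Bt-\Ba\in\cD$ are those
with $a_j=t_j/2$ whenever $t_j\neq0$. There are $2^{2r-1}$ such runs, and they
form $4^{r-1}$ pairs. A tree on these pairs has $4^{r-1}-1$ edges.
\end{proof}

For $p=4,\ldots,8$, this gives $3$, $30$, $195$, $1050$ and $5103$ moves, in
agreement with \cite{Aoki}.

\subsection{Example}
We take $\epsilon=+1$ and write only the signs. Let $p=6$, $n=3$ and
$\Bt=(1,\ldots,1)'$. The first target is $\Bc=(\p\p\p\p\p\p)$. Since
$\Bt-\Bc=\Bzero$, the same run can serve as the second target. One instance of
the procedure is
\[
\begin{array}{cll}
 & [\m\m\p\p\p\p]+[\p\p\m\m\p\p]+[\p\p\p\p\m\m] & \\
\to & [\p\p\p\p\p\p]+[\m\m\m\m\p\p]+[\p\p\p\p\m\m] & \mbox{(factors $1,2$)}\\
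\to & [\p\p\p\p\p\p]+[\p\p\m\m\p\p]+[\m\m\p\p\m\m] & \mbox{(factors $1,2$)}\\
\to & [\p\p\p\p\p\p]+[\p\p\p\p\p\p]+[\m\m\m\m\m\m] & \mbox{(factors $3,4$)}.
\end{array}
\]
With these targets, every element of the fiber is led to the last line.

The choice of the target matters. For $p=4$, the vectors
\begin{align*}
\Bx&=[\p\p\p\p]+[\m\p\m\p]+[\p\m\p\m],\\
\By&=[\m\m\p\p]+[\p\p\m\m]+[\p\p\p\p]
\end{align*}
lie in the same fiber. No exchange in $\Bx$ brings its run $(\p\p\p\p)$ closer
to the run $(\m\m\p\p)$ of $\By$, because no run of $\Bx$ begins with $\m\m$.
This is the situation for which the proof in \cite{SS} needs its second table.
Inequality (\ref{eq:key}) rules it out.

\section{Discussion}
\label{sec:discussion}
In the present paper, the target of the exchanges depends only on the fiber,
and so the proof yields a normal form. Starting from $\Bt_0=\Bt$, choose a run
$\Bc_h$ that maximizes $\Bt_{h-1}'\Bc_h$, with ties broken by a fixed rule,
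and put $\Bt_h=\Bt_{h-1}-\Bc_h$ for $h=1,\ldots,n$. By the proof of Theorem
\ref{thm:main}, every element of $\cF(n,\Bt)$ reaches
$[\Bc_1]+\cdots+[\Bc_n]$ after at most $n\lfloor p/2\rfloor$ exchanges. In
particular, the fiber is nonempty if and only if $\Bt_n=\Bzero$.

The argument can also be read in terms of root systems. The set $\frac12\cD$
is the set of weights of a half-spin representation of type $D_p$. Consider
instead any minuscule Weyl group orbit, so that
$\langle\Ba,\alpha^\vee\rangle\in\{-1,0,1\}$ for all its elements $\Ba$ and
all roots $\alpha$. Choose the simple roots so that $\Bt$ is dominant, and let
$\Bc$ be the unique dominant element of the orbit. If $\Bx$ contains
$\Ba\neq\Bc$, then $\langle\Ba,\alpha^\vee\rangle=-1$ for some simple root
$\alpha$. Since $\langle\Bt,\alpha^\vee\rangle\geq0$, the vector $\Bx$ also
contains some $\Bb$ with $\langle\Bb,\alpha^\vee\rangle=1$. Replacing
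$\Ba,\Bb$ by their reflections $\Ba+\alpha,\Bb-\alpha$ raises $\Ba$ in the
dominance order, and the same induction shows that moves of degree $2$ connect
every fiber. Raising a weight by simple roots is a classical device. Gashi and
Schedler (\cite{GS}) use it, in the form of the numbers game with a cutoff, in
their study of normality and quadratic generation for toric varieties arising
from root systems.

Our proof uses the fact that reversing any two factors preserves the design.
This fails for smaller regular fractions, and we refer to \cite{AHO} for the
case of two defining relations.

\end{document}
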